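# Tight Bounds on the Time to Compute Profile Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a sample records how many symbols appeared once, twice, and so on. Its probability under an *i.i.d.* distribution is the likelihood behind label-invariant compression, estimation, and testing. We ask how the time needed to compute this probability grows with the number of correct bits. For samples of length $n$ over at most $n$ symbols, known methods find $t$ bits in time $2^{O(t)}\mathrm{poly}(n)$ by Monte Carlo, or in time $2^{O(\sqrt n)}$ by exact summation. We give a deterministic algorithm that takes time $n^{O(\sqrt t+\log^2 n)}$. It is quasi-polynomial at inverse-polynomial accuracy, and improves on the Monte Carlo bound once $t\gg\log^3 n$. We also show that the square root is optimal. Under the counting exponential time hypothesis, the time required for $n^{\alpha}$ bits is $\exp(n^{\min(\alpha,1)/2\pm o(1)})$.

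## 1 Introduction

Over large alphabets, many procedures discard the names of the symbols and use only their counts. The information in these counts has been studied extensively, and the cost of evaluating their likelihood much less. We determine the growth power of this cost as a function of the precision.

### 1.1 Profiles

The *multiplicity* of a symbol is its number of occurrences in a sequence. The *profile* $\overline\varphi$ of the sequence is the multiset of its positive multiplicities, and $\varphi_\mu$ counts those equal to $\mu$ [16, 17]. For example, *banana* has profile $\{1,2,3\}$.

Let $P=(p_1,\dots,p_k)$ be a distribution, and let $\overline\varphi=\{\mu_v:v\in V\}$ have *length* $n=\sum_v\mu_v$. The probability that $n$ independent draws from $P$ have this profile is

$$P(\overline\varphi)=\frac{n!}{\prod_{\mu\ge1}(\mu!)^{\varphi_\mu}\varphi_\mu!}\,Z_{\overline\varphi}(P),\qquad Z_{\overline\varphi}(P)\stackrel{\rm def}{=}\sum_{f}\prod_{v\in V}p_{f(v)}^{\mu_v},\tag{1}$$

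where $f$ ranges over the injections $V\to\{1,\dots,k\}$. For $P=(\frac12,\frac14,\frac14)$ and $\overline\varphi=\{1,2\}$, we get $Z_{\overline\varphi}(P)=7/32$ and $P(\overline\varphi)=21/32$.

The number $Z_{\overline\varphi}(P)$ is the probability of any one *pattern* with this profile, namely of any one way of specifying which draws coincide. It therefore gives the ideal code length of a pattern. Ratios of such numbers give the optimal sequential predictor of patterns and the optimal profile-based test between two distributions.

### 1.2 Time and precision

Acharya, Das, and Orlitsky [2] showed that profile redundancy grows as $n^{1/3}$ up to logarithmic factors, although the logarithm of the number of profiles grows as $n^{1/2}$. They also remarked that even a single profile probability appears difficult to calculate. Is that difficulty governed by the power $1/3$ or by $1/2$? And how much of it remains if only the leading bits are wanted?

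To *compute $t$ bits* of $x\ge0$ is to output a rational $\hat x$ with $|\hat x-x|\le2^{-t}x$. The input consists of $\overline\varphi$ and $t\ge1$ in unary, and positive rationals $p_1,\dots,p_k$ in binary. We write $N=\max\{n,k,2\}$. Throughout, running times omit a factor polynomial in the input length, and $\log$ is binary.

### 1.3 Previous results

A profile probability is a multiple of the permanent of a matrix with $O(\sqrt n)$ distinct columns, *e.g.*, [3, 20]. It can be found exactly in time $2^{O(\sqrt n)}$ by a standard recursion. Hao and Orlitsky [14] give a bound in terms of the profile entropy, using Barvinok's algorithm for low-rank permanents [5].

The randomized algorithm of Jerrum, Sinclair, and Vigoda [15] finds $t$ bits of any nonnegative permanent in time $2^{O(t)}$. Deterministic guarantees are weaker. The Bethe and Sinkhorn approximations take polynomial time and are accurate within a factor $\exp(O(\sqrt n\log N))$ [3]. Barvinok's interpolation method takes time $N^{O(t+\log N)}$ when all matrix entries are within a constant factor of each other [6], which is not the case for general profiles.

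In the other direction, Curticapean, Limaye, and Srinivasan [10] showed that some families of the polynomials $Z_{\overline\varphi}$ are VNP-hard. They expand the polynomial in power sums and label the vertices of a complete graph by integers with distinct pairwise sums. Our lower bound starts from their idea. However, $v$ such labels add up to $\Omega(v^3)$, so that labeling cannot give a power above $1/3$. We also need to evaluate only at distributions, and only to a limited precision.

### 1.4 New results

Theorem 11 gives a deterministic algorithm that, for every distribution and every profile, computes $t$ bits of $P(\overline\varphi)$ in time

$$N^{O(\sqrt t+\log^2N)}.\tag{2}$$

Thus relative error $1/\mathrm{poly}(N)$ takes quasi-polynomial time. Moreover, (2) is $2^{o(t)}$ whenever $t/\log^3N\to\infty$, so the time is then smaller than every power of the inverse error.

Theorem 15 gives a matching lower bound. For $k\le n$ and $t=\lceil n^\alpha\rceil$, let $\gamma(\alpha)$ be the infimum of the $\gamma>0$ for which time $\exp(O(n^\gamma))$ suffices. Under the counting exponential time hypothesis,

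$$\gamma(\alpha)=\tfrac12\min\{\alpha,1\}\qquad\text{for every rational }\alpha>0.\tag{3}$$

In particular, exact computation has power $1/2$. Theorem 16 extends this last statement to joint profiles of $r$ sequences, where the power is $r/(r+1)$.

We do not know whether the $\log^2N$ term in (2) can be removed.

### 1.5 Outline

Section 2 collects the tools. Section 3 describes the algorithm, and Section 4 proves the lower bound. Routine proofs and the extension to joint profiles are in the Appendix.

## 2 Preliminaries

### 2.1 Partitions and power sums

**Lemma 1** ([4, Ch. 14]). *An integer $T\ge0$ has at most $\exp(\pi\sqrt{2T/3})$ partitions.*

Hence there are $2^{O(\sqrt T)}$ multisets of positive integers with sum at most $T$. This bounds the cost of the standard recursion, which is recalled in the Appendix.

**Lemma 2.** *$P(\overline\varphi)$ can be computed exactly in time $2^{O(\sqrt n)}$.*

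We regard $Z_{\overline\varphi}$ as a homogeneous polynomial of degree $n$, defined also at complex points $\zeta$. Let $s_j(\zeta)=\sum_i\zeta_i^j$, and for $A\subseteq V$ let $\mu(A)=\sum_{v\in A}\mu_v$. Möbius inversion on set partitions gives the following identity.

**Lemma 3** ([12]). *With $\pi$ ranging over the set partitions of $V$,*

$$Z_{\overline\varphi}(\zeta)=\sum_\pi\prod_{A\in\pi}(-1)^{|A|-1}(|A|-1)!\;s_{\mu(A)}(\zeta).$$

### 2.2 Matchings and routing

Let $\mathrm{pm}(G)$ be the number of perfect matchings of a graph $G$. The *counting exponential time hypothesis*, #ETH, states that for some $c>0$, the satisfying assignments of 3-CNF formulas on $v$ variables cannot be counted in time $2^{cv}$. It follows from the usual exponential time hypothesis.

**Lemma 4** ([11, 19]). *Computing $\mathrm{pm}(G)$ for bipartite graphs is #P-hard. Under #ETH, it cannot be done in time $\exp(O(m^{1-\delta}))$ for any $\delta>0$, where $m$ is the number of edges.*

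We may assume that $m\ge2$ and that $G$ has no isolated vertices. The next two facts are standard and are proved in the Appendix.

**Lemma 5.** *Such a graph can be converted in polynomial time to a bipartite graph with at most $4m$ vertices, degrees between 1 and 3, and the same number of perfect matchings. Replacing an edge by a path of odd length also preserves this number.*

Write $[M]=\{0,\dots,M-1\}$.

**Lemma 6** (Beneš [8]). *Every permutation of $[M]^d$ is a composition of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. They can be found in time polynomial in $M^d$.*

## 3 Upper bound

If $\overline\varphi$ has more than $k$ elements, its probability is zero. Otherwise, pad it with $\varphi_0$ zeros to $k$ elements, and sort so that

$$p_1\le\dots\le p_k,\qquad \mu_1\le\dots\le\mu_k.$$

By (1), it suffices to approximate the permanent

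$$W\stackrel{\rm def}{=}\sum_{\sigma\in S_k}\prod_{i=1}^kp_i^{\mu_{\sigma(i)}}=\varphi_0!\,Z_{\overline\varphi}(P).$$

We call $(i,j)$ an *edge* from row $i$ to column $j$, and identify a permutation with its set of edges. In the analysis, $\sigma$ is random, with probability proportional to its term in $W$.

Subsection 3.1 bounds the probability that $\sigma$ departs from the sorted order. Subsection 3.2 cuts the matrix into blocks and expands each block in a series of nonnegative rank-one terms. We show that in each block, the high-order terms in use form a partition of an integer of size $O(t+\log N)$, except with probability $2^{-t-2}$ in total. Subsection 3.3 sums over these partitions. The $\sqrt t$ in (2) then comes from Lemma 1.

### 3.1 Crossing edges

The following lemma exchanges edges that cross a cut in opposite directions. Such exchanges are familiar from the study of one-dimensional random permutations, *e.g.*, [9].

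**Lemma 7.** *Fix an index $c$. Let $F$ be a set of edges $(i,j)$ that all satisfy $i\le c<j$, or all satisfy $j<c\le i$. Then*

$$\Pr(F\subseteq\sigma)\le\prod_{(i,j)\in F}(p_i/p_c)^{\mu_j-\mu_c}.$$

*Proof.* The matrix $w_{ij}=(p_i/p_c)^{\mu_j-\mu_c}$ is obtained from $(p_i^{\mu_j})$ by scaling rows and columns. Hence the probability of $\sigma$ is proportional to $w(\sigma)=\prod_{e\in\sigma}w_e$.

Cut the indices into two sides, just after $c$ in the first case and just before $c$ in the second. Since both sequences are sorted, $w_{ij}\ge1$ when $i$ and $j$ are on the same side, and $w_{ij}\le1$ otherwise.

Every permutation crosses the cut equally often in the two directions. So if $F\subseteq\sigma$, a fixed rule can pair the edges $(i,j)\in F$ with distinct edges $(i',j')\in\sigma$ that cross in the opposite direction. Replace each pair by $(i,j')$ and $(i',j)$. Neither new edge crosses the cut, so the resulting permutation $\sigma'$ satisfies

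$$w(\sigma)\le w(\sigma')\prod_{e\in F}w_e.$$

For fixed $F$ the map $\sigma\mapsto\sigma'$ is injective, because $j'=\sigma'(i)$ and $i'=\sigma'^{-1}(j)$. Summing over $\sigma\supseteq F$ proves the lemma. ∎

### 3.2 Blocks and marks

We use the block layout of the fast multipole method [13]. Let $n'\le2n$ be the least power of two exceeding $n$, and consider the dyadic subintervals of $[n']$. Two intervals of the same length are *close* if they are equal or adjacent. For dyadic intervals $C,D$ of the same length, $C\times D$ is

- a *near block* if they have length one and are close;
- a *far block* if they are not close but their parents are.

For example, if $n'=8$, then $(1,5)$ lies in the far block $\{0,1\}\times\{4,5\}$, and $(3,4)$ forms a near block. The *span* of a block is the smallest interval containing $C\cup D$.

**Lemma 8.** *The blocks partition $[n']^2$. There are at most $12n$ far blocks, and every integer lies in the spans of $O(\log N)$ blocks.*

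*Proof.* Follow the dyadic intervals containing two given integers as their length doubles. They eventually become close and then stay close, which identifies a unique block. There are fewer than $2n'$ dyadic intervals, and each is the first factor of at most three far blocks. A block of side $\Delta$ has a span of length at most $4\Delta$, so an integer lies in $O(1)$ spans for each $\Delta$. ∎

An edge $(i,j)$ *belongs* to the block containing $(\mu_i,\mu_j)$. We discard blocks with no edges.

Fix a far block $B=C\times D$ of side $\Delta$. If $C$ lies below $D$, let $c$ be the largest index with $\mu_c\in C$, and let $z=\max D$. If $C$ lies above $D$, let $c$ be the smallest such index, and let $z=\min D$. For the edges of $B$, define

$$u_i=|\ln(p_i/p_c)|,\qquad v_j=|\mu_j-z|,\qquad\lambda_{ij}=u_iv_j.$$

These choices have two consequences. First, $\ln(p_i/p_c)$ and $\mu_j-z$ have a nonnegative product. Therefore

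$$p_i^{\mu_j}=p_i^z\,p_c^{\mu_j-z}e^{\lambda_{ij}}=\sum_{\ell\ge0}a_i(B,\ell)\,b_j(B,\ell),\tag{4}$$

where, with $0^0=1$,

$$a_i(B,\ell)=p_i^z\,u_i^\ell/\ell!,\qquad b_j(B,\ell)=p_c^{\mu_j-z}\,v_j^\ell.$$

Second, $\ln(p_i/p_c)$ and $\mu_j-\mu_c$ have a nonpositive product, and $|\mu_j-\mu_c|>\Delta>v_j$. So by Lemma 7, every set $F$ of edges of $B$ satisfies

$$\Pr(F\subseteq\sigma)\le\prod_{e\in F}e^{-\lambda_e}.\tag{5}$$

An edge that needs many terms in (4) is thus unlikely to be used.

For a near block with $D=\{z\}$, we use only the term $\ell=0$, with $a_i(B,0)=p_i^z$, $b_j(B,0)=1$, and $\lambda_{ij}=0$.

Substituting (4) into $W$ gives a sum of nonnegative terms indexed by *marked permutations*, in which every edge $e\in\sigma$ carries a *mark* $\ell_e\ge0$. Choose a marked permutation with probability proportional to its term. Then $\sigma$ has the same distribution as before, and given $\sigma$, the marks are independent Poisson variables with means $\lambda_e$.

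Let

$$L=\lceil4\log N\rceil,\qquad T=2t+L+14.$$

A multiset of marks is *light* if its elements larger than $L$ add up to at most $T$. A marked permutation is light if its marks in each block form a light multiset. Let $W_{\rm light}$ be the total weight of the light marked permutations.

**Lemma 9.** $(1-2^{-t-2})\,W\le W_{\rm light}\le W$.

*Proof.* Marks in near blocks are zero. Fix a far block $B$, and let $X$ be the sum of its marks that exceed $L$. For an edge $e$ of $B$ and a Poisson variable $\ell$ with mean $\lambda_e$,

$$0\le g_e\stackrel{\rm def}{=}\mathbb E\big[(2^{\ell/2}-1)\mathbf 1_{\ell>L}\big]\le2^{-L/2}\,\mathbb E\,2^{\ell}\le N^{-2}e^{\lambda_e}.$$

The factor $e^{\lambda_e}$ is cancelled by (5). Indeed, with $F$ ranging over the sets of edges of $B$,

$$\mathbb E\,2^{X/2}=\mathbb E\prod_{e\in\sigma\cap B}(1+g_e)=\sum_F\Pr(F\subseteq\sigma)\prod_{e\in F}g_e\le(1+N^{-2})^{k^2}<3.$$

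By Markov's inequality and Lemma 8, the probability that some block is not light is at most

$$36n\,2^{-T/2}\le36n\,N^{-2}\,2^{-t-7}\le2^{-t-2}.\qquad∎$$

### 3.3 Summing the light permutations

**Lemma 10.** *A rational number between $(1-2^{-t-1})W_{\rm light}$ and $W_{\rm light}$ can be computed in time $N^{O(\sqrt t+\log^2N)}$.*

*Proof.* A *color* is a pair $(B,\ell)$ with $\ell\le T$, and with $\ell=0$ if $B$ is near. If $B=C\times D$, the color is available to the rows $i$ with $\mu_i\in C$ and to the columns $j$ with $\mu_j\in D$.

A light marked permutation colors each row and each column by the block and mark of its edge. Conversely, take a row coloring $\kappa$ and a column coloring $\kappa'$ that use each color $\chi$ the same number $m_\chi$ of times. They arise from exactly $\prod_\chi m_\chi!$ marked permutations, all of equal weight. Hence

$$W_{\rm light}=\sum_{\kappa,\kappa'}\ \prod_\chi m_\chi!\ \prod_{i=1}^ka_i(\kappa_i)\,b_i(\kappa'_i),\tag{6}$$

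where the sum is over the colorings for which, in every block, the row marks and the column marks form the same light multiset.

We evaluate (6) in $k$ steps. Step $i$ chooses the colors of row $i$ and column $i$. A block $C\times D$ is *open* from the first to the last step $i$ with $\mu_i\in C\cup D$. A *state* lists, for each open block, the multiset of row marks and the multiset of column marks chosen so far. We store the total weight of the partial colorings leading to each state, and update it as follows.

1. A block opens with two empty multisets.
2. Choosing $\kappa_i$ and $\kappa'_i$ inserts their marks and multiplies the weight by $a_i(\kappa_i)b_i(\kappa'_i)$. A state is dropped if one of its multisets is no longer light.
3. When a block closes, states in which its two multisets differ are dropped. The other weights are multiplied by $\prod m_\chi!$ over the block's colors, and the block is removed from the state.

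Weights that reach the same state are added. Sub-multisets of light multisets are light, so no term of (6) is lost, and the final weight is $W_{\rm light}$.

A light multiset with at most $k$ elements is specified by the counts of the marks $0,\dots,L$ and a multiset of positive integers with sum at most $T$. By Lemma 1, there are at most $(k+1)^{L+1}2^{O(\sqrt T)}$ choices. A block that is open at step $i$ has $\mu_i$ in its span, so by Lemma 8 the number of states is at most

$$\Big((k+1)^{L+1}2^{O(\sqrt T)}\Big)^{O(\log N)}=N^{O(\log^2N+\sqrt t)}.$$

Each state has polynomially many transitions.

It remains to bound the cost of arithmetic. The only irrational quantities are the $u_i$. Each is the logarithm of a rational of polynomial length, so in polynomial time it can be replaced by a rational in $[(1-\eta)u_i,u_i]$, where $\eta=2^{-t-1}/(kT)$. Every term of (6) is nonnegative and has degree at most $kT$ in the $u_i$. It is therefore multiplied by a factor in $[1-2^{-t-1},1]$.

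After clearing denominators, the $a_i$ and $b_i$ are integers of polynomial length. Each stored weight is a sum of at most $\mathrm{poly}(N,t)^{2k}$ terms, each a product of at most $2k$ such integers and a factor at most $k!$. So the recursion can be carried out exactly with integers of polynomial length. ∎

Lemmas 9 and 10, together with (1), give the upper bound.

**Theorem 11.** *There is a deterministic algorithm that, for every $P$, $\overline\varphi$, and $t$, computes $t$ bits of $P(\overline\varphi)$ in time $N^{O(\sqrt t+\log^2N)}$.*

The proof did not use $\sum_ip_i=1$, so it applies to every monomial symmetric polynomial at a positive rational point. For example, $p_i=q^{-2i}$ and $\mu_j=j$ give, up to a known factor, the normalizing constant $\sum_\sigma q^{\sum_i(i-\sigma(i))^2}$ of the Mallows model with Spearman's distance.

## 4 Lower bound

We encode the perfect matchings of a graph with $m$ edges in a profile of length $m^{2+o(1)}$. We then recover their number from $m^{2+o(1)}$ bits of the profile's probability under each of polynomially many distributions.

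### 4.1 Short profiles from sparse graphs

Call a labeling of the vertices of a graph by positive integers $\mu_v$ *separating* if, for each edge $\{u,v\}$, the only vertex set whose labels add up to $\mu_u+\mu_v$ is $\{u,v\}$.

Non-adjacent pairs may share a sum. We exploit this by routing the graph through a high-dimensional grid and lifting the grid to a paraboloid. Making sums unique by convexity is the idea of Behrend's construction [7].

**Lemma 12.** *From a bipartite graph $G$ with $m$ edges, one can construct in polynomial time a graph $H$ with $\mathrm{pm}(H)=\mathrm{pm}(G)$, and a separating labeling of $H$ whose labels add up to at most $m^22^{O(\sqrt{\log m})}$.*

*Proof.* Let $G'$ be the graph given by Lemma 5. Put $d=1+\lceil\sqrt{\log 4m}\rceil$ and $M=2^{d-1}$. Then $M\ge4$, $M^{d-1}\ge4m$, and $M^d=m2^{O(d)}$.

Give the left vertices of $G'$ distinct addresses in $[M]^{d-1}$. If a vertex has address $b$, assign to its edges distinct *ports* among $(0,b),(1,b),(2,b)\in[M]^d$. Do the same on the right. The map from the left port of each edge to its right port is injective. Extend it to a permutation of $[M]^d$ and apply Lemma 6.

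Each vertex of $H$ is specified by a *layer* $h\in\{0,\dots,2d+1\}$ and a *position* $x\in[M]^d$. A left vertex with address $b$ is placed at position $(0,b)$ in layer $0$, and a right vertex at $(0,b)$ in layer $2d+1$. Each edge of $G'$ becomes a path whose inner vertices, in layers $1,\dots,2d$, follow the route from its left port to its right port.

Each routing step is a permutation, so these paths are internally disjoint. They have odd length, so $\mathrm{pm}(H)=\mathrm{pm}(G)$. The graph $H$ has $O(dm)$ vertices. For each $1\le h\le2d+1$ there is a coordinate $c(h)$ such that the ends of every edge between layers $h-1$ and $h$ agree outside that coordinate. Set $c(0)=c(2d+2)=1$.

Assign to the vertex $(h,x)$ the integer vector

$$\big(h,\ h^2,\ x,\ \|x\|^2,\ \tau\big),\qquad\tau=\begin{cases}(x_{c(h)},\,x_{c(h+1)},\,0,\,0)&h\text{ even},\\(0,\,0,\,x_{c(h)},\,x_{c(h+1)})&h\text{ odd}.\end{cases}\tag{7}$$

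Consider an edge joining $(h-1,x)$ and $(h,x')$, and let $c=c(h)$. Suppose that some pair of vertices has the same vector sum. The first two entries show that the pair has the form $(h-1,y),(h,y')$. The two layers have opposite parities, so the entries $\tau$ show that $y_c=x_c$ and $y'_c=x'_c$. The remaining entries give $y+y'=x+x'$ and, by the parallelogram law,

$$\|y-y'\|^2=\|x-x'\|^2=(x_c-x'_c)^2=(y_c-y'_c)^2.$$

Thus $y$ and $y'$ agree outside coordinate $c$. Together with $y+y'=x+x'$, this gives $y=x$ and $y'=x'$.

Read (7) as an integer in mixed radix, taking each radix to be one more than twice the largest possible value of its entry. Adding two such integers produces no carries. All of them are smaller than the product of the radices,

$$U\le(2M)^{d+4}\cdot2dM^2\cdot O(d^3)=m2^{O(d)}.$$

Let $\mu_v$ be this integer plus $2U$. Single labels are below $3U$, sums of two lie in $[4U,6U)$, and sums of three or more are at least $6U$. The labeling is therefore separating, and its total is $O(dmU)=m^22^{O(d)}$. ∎

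### 4.2 Counting matchings with profile probabilities

In the next two lemmas, $\overline\varphi$ is the multiset of labels of a separating labeling of a graph $H$, and $n$ is their sum. The first lemma is a version of the power-sum argument of [10].

**Lemma 13.** *One can compute in time $\mathrm{poly}(n)$ a monic rational polynomial of degree $n$ whose roots $\zeta=(\zeta_1,\dots,\zeta_n)$ satisfy $|\zeta_i|\le2$ and $Z_{\overline\varphi}(\zeta)=\mathrm{pm}(H)$.*

*Proof.* Let $R$ be the set of label sums of the edges, and write

$$\exp\Big(\sum_{j\in R}z^j/j\Big)=\sum_{j\ge0}c_jz^j.$$

The $c_j$ satisfy $c_0=1$ and $jc_j=\sum_{i\in R,\,i\le j}c_{j-i}$. Hence $0\le c_j\le1$, and $j!\,c_j$ is an integer. Take the polynomial $x^n+c_1x^{n-1}+\dots+c_n$. By Cauchy's bound, its roots have modulus at most 2.

We have $\prod_i(1-\zeta_iz)=\sum_{j\le n}c_jz^j$. Taking logarithms shows that for $1\le j\le n$, the power sum $s_j(\zeta)$ is $-1$ if $j\in R$, and $0$ otherwise. Since the labeling is separating, a partition contributes to Lemma 3 only if all its parts are edges. Each such part contributes the factor $(-1)(-1)=1$. ∎

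Next we reach this complex point by extrapolating from distributions.

**Lemma 14.** *For some $t_0=O(n\log n)$, the number $\mathrm{pm}(H)$ can be computed in time $\mathrm{poly}(n)$ from $t_0$ bits of $Z_{\overline\varphi}(P)$ for each of $(n+1)^2$ distributions $P$. These distributions can be constructed in time $\mathrm{poly}(n)$, and each has $n$ symbols with probabilities in $[\frac1{14n},\frac{14}n]$.*

*Proof.* The roots of a rational polynomial, with multiplicities, can be approximated to polynomially many bits in polynomial time [18]. Find rational vectors $\xi,\omega$ such that every coordinate of $\xi+\mathrm i\omega$ is within $(3n)^{-n}/(8n)$ of the corresponding coordinate of $\zeta$. All these coordinates have modulus at most 3, and $Z_{\overline\varphi}$ is a sum of at most $n^n$ monomials of degree $n$. Therefore

$$|Z_{\overline\varphi}(\xi+\mathrm i\omega)-\mathrm{pm}(H)|\le1/8.$$

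Let $\mathbf 1$ be the all-ones vector, and define

$$g(x,y)=Z_{\overline\varphi}(\xi+x\mathbf 1+y\omega).$$

This polynomial has degree at most $n$ in each variable, and we need $g(0,\mathrm i)$. We interpolate from the integer points with $7n\le x\le8n$ and $0\le y\le n$.

At these points, all coordinates of $\xi+x\mathbf 1+y\omega$ lie in $[n,14n]$. Dividing by their sum gives a distribution $P$ of the stated kind. By homogeneity, $t_0$ bits of $Z_{\overline\varphi}(P)$ give $t_0$ bits of $g(x,y)$.

Each of these values of $g$ is at most $n^n(14n)^n$, and each Lagrange coefficient at $(0,\mathrm i)$ has modulus at most $(8n)^n(2n)^n$. The error in $g(0,\mathrm i)$ is thus at most

$$(n+1)^2\,(224n^4)^n\,2^{-t_0},$$

which is below $1/8$ for a suitable $t_0=O(n\log n)$. Rounding the real part gives $\mathrm{pm}(H)$. ∎

Adding one frequent symbol now lengthens the profile without changing the problem, and covers every level of precision.

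**Theorem 15.** *Fix a rational $\alpha>0$, and let $\beta=\min\{\alpha,1\}$. Computing $\lceil n^\alpha\rceil$ bits of $P(\overline\varphi)$ for inputs with $k\le n$ is #P-hard under polynomial-time Turing reductions. Under #ETH, it cannot be done in time $\exp(O(n^{\gamma}))$ for any $\gamma<\beta/2$.*

*Proof.* Start from a bipartite graph with $m$ edges. Lemma 12 gives a profile $\overline\varphi'$ of length $n_0\le m^{2+o(1)}$, and by construction $n_0\ge28$. By Lemma 14, it suffices to find $t_0=O(n_0\log n_0)$ bits of $Z_{\overline\varphi'}(P')$ for polynomially many distributions $P'$.

Let $n$ be the least integer satisfying

$$n^\alpha\ge t_0+2\qquad\text{and}\qquad n\ge t_0+3+n_0\log(56n_0).$$

Then $n\le m^{2/\beta+o(1)}$. Add the multiplicity $n-n_0$ to $\overline\varphi'$ to obtain $\overline\varphi$. Let $P$ give probability $1/2$ to a new symbol and $p'_i/2$ to each old symbol $i$.

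Separating the injections in (1) that assign the new multiplicity to the new symbol gives

$$2^nZ_{\overline\varphi}(P)=Z_{\overline\varphi'}(P')+\rho.$$

Since every $p'_i\le1/2$, the remaining injections contribute

$$0\le\rho\le\sum_i(p'_i)^{n-n_0}\prod_{\mu\in\overline\varphi'}\Big(1+\sum_j(p'_j)^{\mu}\Big)\le2^{1-n}4^{n_0}.$$

Also $Z_{\overline\varphi'}(P')\ge(14n_0)^{-n_0}$, so $\rho\le2^{-t_0-2}Z_{\overline\varphi'}(P')$. Hence $t_0+2$ bits of $P(\overline\varphi)$ yield $t_0$ bits of $Z_{\overline\varphi'}(P')$.

The reduction takes polynomial time, which proves #P-hardness. An algorithm with running time $\exp(O(n^\gamma))$, where $0<\gamma<\beta/2$, would count perfect matchings in time $\exp(m^{2\gamma/\beta+o(1)})$. This contradicts Lemma 4. ∎

Lemma 2 and Theorems 11 and 15 together prove (3).

### 4.3 Joint profiles

Closeness testing uses the *joint profile* of several sequences [1]. For $r$ sequences of total length $n$, it is the multiset of nonzero vectors $\mu_v=(\mu_{v,1},\dots,\mu_{v,r})$ that list each symbol's multiplicities in the sequences. If the sequences are drawn independently from $P_1,\dots,P_r$, its probability is an explicit combinatorial factor times

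$$\sum_f\prod_v\prod_{a=1}^rP_a(f(v))^{\mu_{v,a}},\tag{8}$$

again summed over injections. The next result, proved in the Appendix, determines the power of exact computation. It also shows that extending Theorem 11 to six sequences would give a deterministic quasi-polynomial approximation scheme for all zero-one permanents.

**Theorem 16.** *(a) For fixed $r$, joint-profile probabilities can be computed exactly in time $\exp(O(n^{r/(r+1)}))$. Under #ETH, the power $r/(r+1)$ cannot be lowered.*

*(b) Computing $t$ bits of a zero-one permanent reduces in polynomial time to computing $t+2$ bits of a joint-profile probability with $r=6$.*

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In *COLT*, 2011.

[2] J. Acharya, H. Das, and A. Orlitsky. Tight bounds on profile redundancy and distinguishability. In *NIPS*, 2012.

[3] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. In *COLT*, 2021. arXiv:2004.02425.

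[4] T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.

[5] A. Barvinok. Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research*, 21, 1996.

[6] A. Barvinok. Approximating permanents and hafnians. *Discrete Analysis*, 2017.

[7] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

[8] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[9] M. Biskup and T. Richthammer. Gibbs measures on permutations over one-dimensional discrete point sets. *Annals of Applied Probability*, 25, 2015.

[10] R. Curticapean, N. Limaye, and S. Srinivasan. On the VNP-hardness of some monomial symmetric polynomials. In *FSTTCS*, 2022.

[11] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10, 2014.

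[12] P. Doubilet. On the foundations of combinatorial theory VII: Symmetric functions through the theory of distribution and occupancy. *Studies in Applied Mathematics*, 51, 1972.

[13] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[14] Y. Hao and A. Orlitsky. Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.

[15] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

[16] A. Orlitsky, N. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. In *UAI*, 2004.

[17] A. Orlitsky, N. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50, 2004.

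[18] V. Y. Pan. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. *Journal of Symbolic Computation*, 33, 2002.

[19] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 1979.

[20] P. O. Vontobel. The Bethe approximation of the pattern maximum likelihood distribution. In *ISIT*, 2012.

## Appendix

**Proof of Lemma 2.** The number $Z_{\overline\varphi}(P)/\prod_{\mu\ge1}\varphi_\mu!$ is the coefficient of $\prod_{\mu\ge1}z_\mu^{\varphi_\mu}$ in

$$\prod_{i=1}^k\Big(1+\sum_{\mu=1}^np_i^\mu z_\mu\Big).$$

Multiply the factors one at a time, keeping only the monomials that divide the target. They correspond to the sub-multisets of $\overline\varphi$, of which there are $2^{O(\sqrt n)}$ by Lemma 1. ∎

**Proof of Lemma 5.** Replace a vertex of degree $q$ by a path on $2q-1$ vertices, and attach its edges to the $q$ odd-numbered vertices, one each. The $q-1$ even-numbered vertices must be matched within the path. This leaves exactly one odd-numbered vertex to be matched outside, and each choice of that vertex extends in exactly one way. The new graph is bipartite and has the stated size and degrees.

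If an edge is replaced by a path of odd length, a perfect matching uses either both end edges of the path or neither. These two cases correspond to using and omitting the original edge. ∎

**Proof of Lemma 6.** We use induction on $d$, the case $d=1$ being trivial. Call the last $d-1$ coordinates of a point its *tail*. Given a permutation $\pi$, form a bipartite multigraph on two copies of $[M]^{d-1}$ by joining the tail of $x$ to the tail of $\pi(x)$, for each $x$. It is $M$-regular, so by König's theorem it splits into $M$ perfect matchings, which can be found in polynomial time. Number them by $[M]$.

First replace the first coordinate of each $x$ by the number of the matching containing its edge. This is a permutation, because points with the same tail lie in different matchings. Next, for each value of the first coordinate, permute the tails according to that matching. By induction this takes $2d-3$ steps, performed simultaneously for all values. Finally, replace the first coordinate by that of $\pi(x)$. ∎

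**Proof of Theorem 16.** (a) The recursion of Lemma 2 applies with vector multiplicities. For $0<\theta\le1$, the logarithm of the number of multisets of nonzero vectors with total at most $n$ is at most

$$\theta n-\sum_{\mu\ne0}\ln\big(1-e^{-\theta\|\mu\|_1}\big)=\theta n+\sum_{j\ge1}\frac{(1-e^{-j\theta})^{-r}-1}{j}\le\theta n+O(\theta^{-r}).$$

The last step uses $(1-e^{-x})^{-1}\le1+1/x$. Taking $\theta=n^{-1/(r+1)}$ gives the upper bound.

For the lower bound, divide the $d$ position entries of (7) as evenly as possible among $r$ groups, and put the other seven entries in the first group. In mixed radix, each group becomes an integer below some $U'=m^{1/r}2^{O(d)}$. Adding $2U'$ to each gives vectors $\mu_v$ with total $n\le m^{1+1/r+o(1)}$. As in Lemma 12, a vertex set has the same vector sum as an edge only if it is that edge.

The integers $\nu_v=\sum_a\mu_{v,a}(n+1)^{a-1}$ then form a separating labeling with polynomial total, since their subset sums involve no carries. Let $\zeta$ be the point given by Lemma 13 for this labeling. Substituting $P_a(i)=\zeta_i^{(n+1)^{a-1}}$ in the polynomial (8) gives $\mathrm{pm}(H)$.

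These entries have modulus at most $2^{\mathrm{poly}(m)}$, so rounding them to polynomially many bits changes (8) by at most $1/8$. Now interpolate as in Lemma 14, taking the nodes for $x$ to be consecutive integers of polynomial length, large enough to make all entries positive. The polynomial (8) is homogeneous in each $P_a$, so exact joint-profile probabilities give its exact values at the nodes. An algorithm with power $0<\gamma<r/(r+1)$ would therefore count perfect matchings in time $\exp(m^{\gamma(r+1)/r+o(1)})$, contradicting Lemma 4.

(b) By Lemma 5, it suffices to consider a bipartite graph $G$ with degrees between 1 and 3. If its sides differ in size, the answer is zero. Otherwise, number each side $1,\dots,k$. For each left vertex $i$, write

$$Q_i(x)=\prod_{j\text{ adjacent to }i}(x-j)^2=\sum_{a=0}^6q_{i,a}x^a.$$

Then $Q_i(j)=0$ if $j$ is adjacent to $i$, and $Q_i(j)\ge1$ otherwise.

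Let $K=k^2+t+2$, let $\mu_j=(j,j^2,\dots,j^6)$, and let $P_a(i)$ be proportional to $2^{-Kq_{i,a}}$. This input has polynomial length, and (8) is a known multiple of

$$\sum_{\sigma\in S_k}2^{-K\sum_iQ_i(\sigma(i))}\ \in\ \big[\mathrm{pm}(G),\ \mathrm{pm}(G)+2^{-t-2}\big].$$

Compute $t+2$ bits of this sum. Output zero if the estimate is below $1/2$, and output the estimate otherwise. In both cases the result gives $t$ bits of $\mathrm{pm}(G)$. ∎
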